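\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\hS{\widehat{\Sigma}}
\def\bs{\bar{\sigma}}
\def\bj{\bar{\jmath}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{On Maronna's robust PCA without an eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust PCA rests on the eigenvalue decomposition (EVD) of an $M$-estimator of scatter. Dra\v{s}kovi\'c, Breloy and Pascal compared this EVD with that of the Gaussian-Core Wishart Equivalent (GCWE), for a fixed dimension $p$ and distinct population eigenvalues. This paper removes both restrictions. For Tyler's estimator and the Student maximum likelihood estimator with $n\ge Cp$ complex samples, the mean squared sine of the angle between the two $j$th eigenvectors, maximized over all scatter matrices, has exact order $(j/p)^{2/3}$ for $j\le p/2$. For the principal subspace of rank $r\le p/2$ the exact order is $(r/p)^{2/3}\log(1+r)$. No procedure based on Student data tracks the GCWE at a better rate. Upper bounds are also obtained for general Maronna estimators on compound-Gaussian data. Finally, for the first two estimators, the Gaussian limit of the EVD difference is extended to growing dimension and arbitrary scatter matrices.
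\end{abstract}

\section{Introduction}

When data are heavy tailed, principal components are commonly computed from the $M$-estimators of Maronna \cite{Mar} and Tyler \cite{Tyl} rather than from the Sample Covariance Matrix (SCM). These estimators are well suited to Complex Elliptically Symmetric (CES) distributions \cite{Oll}, but they are defined implicitly. It is therefore useful to know when the theory of Wishart matrices applies to them.

In fixed dimension, their principal components were studied in \cite{CH}. Dra\v{s}kovi\'c and Pascal \cite{DP} coupled an $M$-estimator with a Wishart matrix, the Gaussian-Core Wishart Equivalent (GCWE). Dra\v{s}kovi\'c, Breloy and Pascal \cite{DBP} then obtained the limit law of the difference between the two eigenvalue decompositions (EVDs). Their theorem needs distinct population eigenvalues, and its variance diverges as an eigengap closes.

For $n$ proportional to $p$, operator norm approximations were given in \cite{CPS,ZCS}. The concentration results of Romanov, Kur and Nadler \cite{RKN}, stated for real data, place Tyler's estimator within $O(\sqrt{\log n/n})$ of a Wishart matrix. Such a bound controls an eigenvector only if its eigenvalue is isolated at that scale, whereas the gaps of a white Wishart matrix typically range from $n^{-1}$ to $n^{-2/3}$. The high-dimensional results on robust eigenvectors that we know of concern isolated spikes or factors \cite{Cou,XWF}.

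We show that the comparison with the GCWE needs no eigengap. For an arbitrary scatter matrix we obtain:
\begin{itemize}
\item Finite-sample bounds for every eigenvector, eigenvalue and principal subspace. For the usual estimators, the leading robust and Gaussian-core components agree in high dimension even when neither is consistent.
\item A lower bound valid for all estimators. It matches the eigenvector and subspace bounds for Tyler's and Student's estimators. For these, the $j$th eigenvectors agree uniformly over scatter matrices if and only if $\min(j,p+1-j)=o(p)$.
\item The Gaussian limit of the EVD difference for these two estimators, when $p\to\infty$ and $p/n\to0$.
\end{itemize}
Tyler's estimator is treated under every CES law, and Maronna's under compound-Gaussian laws. The latter class is smaller than the one in \cite{DBP}, but contains the model used in its examples.

Several ideas come from other problems. Integrating an eigenprojector along a path, and reducing gap estimates to the null case, follows the treatment of additive Gaussian noise by Mangoubi and Vishnoi \cite{MV}. Fixed-index gap bounds without logarithmic loss were obtained for the GUE bulk by Tao \cite{Tao}. The scale $p^{1/3}j^{2/3}$ below is that of eigenvector noise sensitivity under resampling, see \cite{BLZ,Wang,ZK}. The lower bound is of van Trees type \cite{GL}, and the limit law uses a weighted expansion in the spirit of \cite{JW}.

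Section \ref{s:back} fixes the model. Sections \ref{s:evd} and \ref{s:sub} state the results on the EVD and on principal subspaces. Section \ref{s:ex} gives examples and Section \ref{s:con} concludes. The proofs are in the appendices.

\textit{Notations} - $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. $Y^H$ is the conjugate transpose and $Y^\circ=Y-(\tr Y/p)I$. Eigenvalues are in decreasing order and $p\ge2$. We set
\[
\bj=\min(j,p+1-j),\qquad r_*=\min(r,p-r).
\]
For a matrix $Y$ with eigenvalues $\lambda_j$, we write $\omega_{jk}(Y)=\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on the number $K_0$ introduced below. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Background}\label{s:back}

\subsection{CES distributions}
A centered CES vector with scatter matrix $\Sigma\succ0$ can be written $z=\sqrt{Q}\,\Sigma^{1/2}g/\|g\|$, where $g\sim\mathcal{CN}(0,I_p)$ and $Q>0$ is independent of $g/\|g\|$. Its Gaussian core is $x=\Sigma^{1/2}g$. It is compound-Gaussian if $z=\sqrt\tau\,x$ with a texture $\tau>0$ independent of $g$. Student's law with $d$ degrees of freedom corresponds to $d/(2\tau)\sim\mathrm{Gamma}(d/2)$. We observe i.i.d.\ copies $z_1,\dots,z_n$.

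\subsection{$M$-estimators}
The estimator $\hS$ solves
\begin{equation}\label{e:M}
\hS=\frac1n\sum_{i=1}^n u(z_i^H\hS^{-1}z_i)\,z_iz_i^H .
\end{equation}
Put $\Psi(t)=tu(t)$ and $K=\sup\Psi$. We work in either of two settings.
\begin{itemize}
\item[(M)] The data are compound-Gaussian. The weight $u\ge0$ is continuous and nonincreasing on $[0,\infty)$, $\Psi$ is nondecreasing, and $p<K\le K_0p$. As in \cite{DBP}, the solution of \eqref{e:M} is assumed to exist and be unique almost surely (see \cite{Mar,KT,Oll} for conditions).
\item[(T)] The data are CES and $u(t)=p/t$, so that $K=p$ and $K_0=1$. This is Tyler's estimator, which is unique up to scale.
\end{itemize}
Let $\sigma$ solve $\E\Psi(\sigma Q)=p$, and define
\begin{equation}\label{e:par}
\sigma_0=\Var\big(\Psi(\sigma Q)/p\big),\qquad \bs=\sigma_0+\frac1p,\qquad m=K-p+1 .
\end{equation}
As noted in \cite{DP}, $0\le\Psi\le K$ gives $\sigma_0\le(K-p)/p$. Hence $\bs\le m/p$ for every texture.

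\subsection{Gaussian-Core Wishart Equivalent}
The GCWE is $S=\frac1n\sum_ix_ix_i^H$. Denote the eigenpairs of $\Sigma$, $\hS$ and $S$ by $(\lambda_j,u_j)$, $(\hat\lambda_j,\hat u_j)$ and $(\ell_j,v_j)$. The main theorem of \cite{DBP} states that, for fixed $p$, distinct $\lambda_j$ and $n\to\infty$,
\begin{equation}\label{e:old}
\begin{aligned}
\sqrt n(\sigma\hat\lambda-\ell)&\overset d\to\mathcal N\big(0,\sigma_1\diag(\lambda)^2+\sigma_2\lambda\lambda^T\big),\\
\sqrt n(I-u_ju_j^H)(\hat u_j-v_j)&\overset d\to\mathcal{CN}\Big(0,\sigma_1\sum_{k\ne j}\omega_{jk}(\Sigma)u_ku_k^H\Big),
\end{aligned}
\end{equation}
with explicit $\sigma_1,\sigma_2$. In our settings, integration by parts in $\|g\|^2$ turns the expression in \cite{DBP} into
\[
\sigma_1=\frac{p(p+1)(1+\sigma_0)}{(p+\beta)^2}-1,\qquad \beta=\frac1p\E[\sigma Q\Psi'(\sigma Q)]\in[0,1].
\]
Thus $\bs=\sigma_1+O(1/p)$. The term in $\sigma_2$ is a common fluctuation of scale. We remove it by normalizing $\hS$ with $\kappa=(\det\hS/\det S)^{1/p}$.

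\section{Gap-free equivalence for $M$-estimators' eigenvalue decomposition}\label{s:evd}

From now on $\Sigma$ is any positive definite matrix. It may have repeated eigenvalues and any condition number.

\begin{Thm}[Finite-sample GCWE]\label{t:evd}
Let $n\ge C_0mp$. For every $\Sigma$, every $j$ and every $x>0$,
\begin{align}
\E\sin^2\angle(\hat u_j,v_j)&\le C\bs\,p^{1/3}\bj^{\,2/3}\min\{m,\log(1+\bj)\},\label{e:vec}\\
\P\Big(\Big|\log\frac{\hat\lambda_j}{\kappa\ell_j}\Big|>x\sqrt{m\bs/n}\Big)&\le C(x^{-2}+\bs).\label{e:val}
\end{align}
\end{Thm}
\begin{IEEEproof} See Appendix \ref{a:evd}. \end{IEEEproof}

\begin{Thm}[Gaussian limit]\label{t:clt}
Consider setting (T), or the Student maximum likelihood estimator (MLE) on Student data with fixed $d$. Let $p\to\infty$, $p/n\to0$ and $\bj=o(p/\log^3p)$, and let $\Sigma=\Sigma_p$ be arbitrary. Put $s=\sqrt{\sigma_1/n}$ and choose phases so that $v_j^H\hat u_j\ge0$. Then
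\begin{equation}\label{e:clt1}
\frac1s\Big(\frac{\hat\lambda_j}{\kappa\ell_j}-1-s^2\sum_{k\ne j}\frac{\ell_k}{\ell_j-\ell_k}\Big)\overset d\to\mathcal N(0,1).
\end{equation}
Moreover, on an extension of the probability space there are i.i.d.\ $\xi_k\sim\mathcal{CN}(0,1)$, independent of $S$, such that
\begin{equation}\label{e:clt2}
\Big\|\frac1s(I-v_jv_j^H)\hat u_j-\sum_{k\ne j}\frac{\sqrt{\ell_j\ell_k}}{\ell_j-\ell_k}\,\xi_kv_k\Big\|^2=o_P\Big(\sum_{k\ne j}\omega_{jk}(S)\Big).
\end{equation}
\end{Thm}
\begin{IEEEproof} See Appendix \ref{a:clt}. \end{IEEEproof}

\begin{remark}
\begin{itemize}
\item By \eqref{e:clt2}, the eigenvector covariance in \eqref{e:old} remains correct without a gap, provided that it is evaluated at $S$ instead of $\Sigma$. The eigenvalues acquire an explicit shift.
\item The bound \eqref{e:vec} does not decrease with $n$. This is unavoidable for a bound uniform in $\Sigma$, as Theorem \ref{t:low} shows. At $\Sigma=I$, the perturbation and the sample gaps both scale as $n^{-1/2}$.
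\end{itemize}
\end{remark}

\section{Gap-free equivalence for $M$-estimators' principal subspace}\label{s:sub}

For $1\le r<p$, let $\widehat\Pi_r=\sum_{j\le r}\hat u_j\hat u_j^H$ and $\Pi_r=\sum_{j\le r}v_jv_j^H$. No factor model is assumed.

\begin{Thm}[Finite-sample GCWE]\label{t:sub}
Let $n\ge C_0mp$. For every $\Sigma$ and every $r$,
\[
\E\|\widehat\Pi_r-\Pi_r\|_F^2\le C\bs\,p^{1/3}r_*^{2/3}\log(1+r_*).
\]
\end{Thm}
\begin{IEEEproof} See Appendix \ref{a:sub}. \end{IEEEproof}

\begin{Thm}[Lower bound for all estimators]\label{t:low}
Let the data be compound-Gaussian with $\Sigma=I$ and $n\ge C_0p$. Suppose that $\log\tau$ has an absolutely continuous density $f$ with $\mathcal I=\int f'^2/f<\infty$. Every matrix-valued function $\widetilde\Pi$ of $z_1,\dots,z_n$ satisfies, with absolute constants,
\[
\E\|\widetilde\Pi-v_jv_j^H\|_F^2\ge c\,\frac{p^{1/3}\bj^{\,2/3}}{p+\mathcal I},\qquad
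\E\|\widetilde\Pi-\Pi_r\|_F^2\ge c\,\frac{p^{1/3}r_*^{2/3}\log(1+r_*)}{p+\mathcal I}.
\]
\end{Thm}
\begin{IEEEproof} See Appendix \ref{a:low}. \end{IEEEproof}

\begin{remark}
For Student data $\mathcal I=d/2$. The factor $1/(p+\mathcal I)$ is then exactly the coefficient $\sigma_1$ of the Student MLE in \cite{DBP}.
\end{remark}

\section{Examples}\label{s:ex}

\subsection{Tyler's and Student's estimators}
Tyler's estimator has $m=1$. Student's weight $u(t)=(2p+d)/(d+2t)$ gives $m=1+d/2$. Up to scale, the joint law of Tyler's estimator and $S$ does not depend on $Q$, so Theorem \ref{t:low} with a Student texture applies to it under any CES law. Combining the theorems gives the exact rates.

\begin{Cor}
For Tyler's estimator on CES data, and for the Student MLE on Student data, all $n\ge C_0p$, $j$ and $r$ satisfy
\[
\sup_\Sigma\E\sin^2\angle(\hat u_j,v_j)\asymp\Big(\frac{\bj}{p}\Big)^{2/3},\qquad
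\sup_\Sigma\E\|\widehat\Pi_r-\Pi_r\|_F^2\asymp\Big(\frac{r_*}{p}\Big)^{2/3}\log(1+r_*).
\]
The constants depend at most on $d$.
\end{Cor}

\subsection{Huber's estimator}
Take $\Psi(t)=p\min(t,k)/\E\min(\|g\|^2,k)$, where $k$ is a quantile of $\|g\|^2$ of fixed level. Then $m=O(\sqrt p)$. For $n\ge Cp^{3/2}$ and fixed $j$, \eqref{e:vec} is $O(p^{-1/6})$, uniformly over scatter matrices and textures.

\subsection{Low-rank filtering}
The low-rank filter for a unit steering vector $e$ is $(I-\widehat\Pi_r)e$. If the rank of a factor model is overestimated, the cut falls inside the repeated noise eigenvalue and the results of \cite{DBP} do not apply. By Theorem \ref{t:sub}, Tyler's filter still differs from the GCWE filter by at most $C(r/p)^{2/3}\log(1+r)$ in mean square.

\section{Conclusion}\label{s:con}

The leading robust principal components can be analysed through the GCWE without any separation of the population eigenvalues. For Tyler's and Student's estimators, we determined the worst-case error up to constants for every eigenvector and every principal subspace. We have not shown that the upper bounds or the condition $n\ge C_0mp$ are sharp when $m$ is unbounded. The limit law for $n\asymp p$, and Maronna's estimators outside the compound-Gaussian class, are not treated here.

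\appendices
\section*{Appendices}

The proofs share four lemmas. Throughout, $n\ge C_0p$ and $q=\sqrt{p/n}$. Let $G=[g_1,\dots,g_n]$ have singular values $y_1>\dots>y_p$, and let $W=GG^H/n$. We use the following standard facts.

(F1) We have $\P(\|W-I\|>Cq)\le2e^{-p}$. The moments of order $100$ of $y_1/\sqrt n$ and $\sqrt n/y_p$ are bounded \cite{Ver,CD}.

(F2) Let $b$ be a subgradient at $x$ of a symmetric convex function $\phi$. If $x_j>x_k$, then $b_j\ge b_k$. Indeed, exchanging the two coordinates gives a point $x'$ with $0=\phi(x')-\phi(x)\ge-(b_j-b_k)(x_j-x_k)$.

(F3) Let $Y\succ0$ have simple eigenpairs $(\lambda_j,e_j)$ and velocity $\dot Y=Y^{1/2}HY^{1/2}$. With $P_J=\sum_{j\in J}e_je_j^H$,
\[
\tfrac{d}{dt}\log\lambda_j=e_j^HHe_j,\qquad \|\dot P_J\|_F^2=2\sum_{j\in J,\,k\notin J}\omega_{jk}(Y)|e_j^HHe_k|^2 .
\]
Hermitian matrices with a repeated eigenvalue form an algebraic set of real codimension three. The random paths below therefore avoid it almost surely, and eigenprojectors with square-integrable gradient are Sobolev functions.

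(F4) Let $(X_a)$ be a Frobenius-orthonormal basis of the skew-Hermitian matrices. For any complex matrix $Y$,
\[
\sum_aX_aYX_a=-(\tr Y)I,\qquad\sum_a\tr(X_aY)X_a=-Y,\qquad\sum_a|\tr X_aY|^2=\|Y\|_F^2 .
\]
On the unitary group, $|\nabla f|^2$ is the sum of the squared derivatives along $e^{tX_a}U$, or equivalently along $Ue^{tX_a}$. Our functions are invariant under $U\mapsto e^{i\theta}U$, and $SU(p)$ has Ricci curvature $p/2$. By the Bakry--\'Emery criterion \cite[Sec.~4.4]{AGZ}, a law proportional to $e^{-\phi}dU$ with $\mathrm{Hess}\,\phi\ge-p/4$ satisfies $\Var f\le\frac4p\E|\nabla f|^2$.

\begin{lemma}[Factorization]\label{l:fac}
One can write $\hS=\kappa\,S^{1/2}UDU^HS^{1/2}$ with $S,U,D$ independent. Here $U$ is Haar unitary, and $D$ is positive diagonal with determinant one and a law free of $\Sigma$.
\end{lemma}
\begin{IEEEproof}
The law of $X=[x_1,\dots,x_n]$ is right unitarily invariant. As is classical, $V=(nS)^{-1/2}X$ is then uniform among matrices with orthonormal rows, and independent of $S$. By affine equivariance, $S^{-1/2}\hS S^{-1/2}$ is the estimator computed from $\sqrt{n\tau_i}\,V_i$, where $V_i$ are the columns of $V$. In (T) this holds up to scale with $\tau_i=1$, a choice we keep from now on. This matrix is a function of $(V,\tau)$, and its law is invariant under unitary conjugation.
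\end{IEEEproof}

For $j<k$ put $h_{jk}=h_{kj}=p^{-1/6}\sum_{i=j}^{k-1}i_*^{-1/3}$. For an index set $J$ put $\Theta_J=\sum_{j\in J,\,k\notin J}h_{jk}^{-2}$. Comparing sums with integrals gives
\begin{equation}\label{e:theta}
h_{jk}^{-2}\asymp p^{1/3}\frac{(\bj+|k-j|)^{2/3}}{(k-j)^2},\qquad
\Theta_{\{j\}}\asymp p^{1/3}\bj^{\,2/3},\qquad
\Theta_{\{1,\dots,r\}}\asymp p^{1/3}r_*^{2/3}\log(1+r_*).
\end{equation}

\begin{lemma}[Gaps]\label{l:gap}
For $j\ne k$, we have $\E|y_j-y_k|\asymp h_{jk}$ and $\E|y_j-y_k|^{-8/3}\le Ch_{jk}^{-8/3}$. For every $\Sigma$,
\begin{equation}\label{e:omega}
\|\omega_{jk}(S)\|_{L^{5/4}}\le Cn\,h_{jk}^{-2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: the mean density.} With $a=n-p$, the joint density of the $y_j$ is proportional to
\begin{equation}\label{e:dens}
\prod_{j<k}(y_j-y_k)^2(y_j+y_k)^2\prod_jy_j^{2a+1}e^{-y_j^2}.
\end{equation}
This is a determinantal process. Its kernel projects on the Laguerre functions $y^{a+1/2}e^{-y^2/2}L_k^{(a)}(y^2)$, $0\le k<p$. They are the eigenfunctions of $-\partial_y^2+\mathcal V$, where $\mathcal V(y)=y^2+(a^2-\frac14)/y^2$, with eigenvalues $4k+2a+2$. For $\mu=4p+2a$,
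\[
\mu-\mathcal V(y)=(y_+^2-y^2)(y^2-y_-^2)/y^2,\qquad y_+-y_-\asymp\sqrt p,\quad y_\pm\asymp\sqrt n .
\]
Rescale by $t=p^{1/6}y$. Let $\mathcal T=[t_-,t_+]$ and $\delta(t)=\min|t-t_\pm|$. The kernel becomes $\mathcal K=1(\mathcal H\le0)$, where $\mathcal H=-\partial_t^2-e(t)$ and $e=p^{-1/3}(\mu-\mathcal V)$. The function $e$ is concave, $|e'(t_\pm)|\asymp1$, and $e\asymp\delta$ on $\mathcal T$.

The mean density of the points $t_j$ satisfies $\rho(t)=\mathcal K(t,t)\le\exp(-\theta\mathcal H)(t,t)$ for all $\theta>0$. If $l$ is a tangent line of $e$, then $e\le l$, and the Feynman--Kac formula gives
\[
\rho(t)\le(4\pi\theta)^{-1/2}\exp\big(\theta l(t)+l'^2\theta^3/12\big).
\]
On $\mathcal T$, take the tangent at $t$ and $\theta=1/(1+\delta)$. Outside, take the tangent at the nearest endpoint and $\theta=1$. This yields
\begin{equation}\label{e:up}
\rho\le C\sqrt{1+\delta}\ \text{ on }\mathcal T,\qquad \rho\le C\exp(-c\delta)\ \text{ outside }\mathcal T.
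\end{equation}

For a lower bound, take $t\in\mathcal T$ with $\delta=\delta(t)\ge C_1$. Let $\varphi$ be a rescaled smooth bump of unit $L^2$ norm, supported within $L/\sqrt\delta$ of $t$. For $L$ large and then $C_1$ large,
\[
\|(\mathcal H+e(t))\varphi\|\le C\delta/L^2+CL/\sqrt\delta\le e(t)/2 .
\]
The spectral theorem gives $\langle\varphi,\mathcal K\varphi\rangle\ge3/4$, so $\rho$ has mass at least $3/4$ on the support of $\varphi$. Packing disjoint supports, we get for every interval $\mathcal T'\subset\mathcal T$
\begin{equation}\label{e:lo}
\int_{\mathcal T'}\sqrt{1+\delta}\le C\Big(1+\int_{\mathcal T'}\rho\Big).
\end{equation}
Let $\nu(t)=\int_t^\infty\rho$ and $\nu_*=\min(\nu,p-\nu)$. By \eqref{e:up} and \eqref{e:lo}, $1+\nu_*\asymp(1+\delta)^{3/2}$ on $\mathcal T$. Using also the concavity of $\sqrt{1+\delta}$ on $\mathcal T$, we obtain
\begin{gather}
\rho\le C(1+\nu_*)^{1/3}\quad\text{everywhere},\label{e:A}\\
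(t-t')(1+\nu_*(t))^{1/3}\le C(1+\nu(t')-\nu(t))\quad\text{for }t'<t\text{ in }\mathcal T.\label{e:B}
\end{gather}

\emph{Step 2: gaps at a fixed index.} For $0<x<p$ let $N_x=\#\{j:\nu(t_j)\le x\}$. It has mean $x$, and we denote its standard deviation by $w_x$. The number of points in any interval is distributed as a sum of independent Bernoulli variables \cite{HKPV}. Hence $w_x^2\le\min(x,p-x)$ and $|w_x-w_{x'}|\le|x-x'|^{1/2}$.

We use two properties of such sums \cite{Pit}. They are unimodal, with modes within $1$ of the mean, and an integer mean is a mode. Also, with $\phi$ the standard normal density,
\begin{equation}\label{e:llt}
\sup_k\big|w_x\P(N_x=k)-\phi((k-x)/w_x)\big|\le C/w_x .
\end{equation}
We claim that, for $1\le j<p$,
\begin{equation}\label{e:claim}
c\le\int_{|x-j|\le\sqrt{j_*}}\P(N_x=j)\,dx\le\int_0^p\P(N_x=j)\,dx\le C .
\end{equation}
If $w_j$ exceeds a large constant, then $w_x\asymp w_j$ on the window $|x-j|\le4+w_j$, and \eqref{e:llt} gives $\P(N_x=j)\asymp1/w_j$ there. Otherwise $\P(N_j=j)\ge c$ by Chebyshev's inequality, and $|\P(N_x=j)-\P(N_j=j)|\le|x-j|$. This proves the lower bound, and bounds the contribution of the window.

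Outside the window, put $b=|x-j|$. At least $b/2$ integers lie between $j$ and $(j+x)/2$, and each is at least as likely as $j$. Chebyshev's inequality gives $\P(N_x=j)\le8w_x^2/b^3\le16(w_j^2+b)/b^3$. This has a bounded integral over $b\ge4+w_j$, which proves \eqref{e:claim}.

By \eqref{e:A} and \eqref{e:claim},
\[
\E(t_j-t_{j+1})=\int\P(N_{\nu(t)}=j)\,dt\ge cj_*^{-1/3}.
\]
In the other direction, \eqref{e:claim} says that $\E[\nu(t_{j+1})-\nu(t_j)]\le C$. Markov's inequality for $N_x$ and $p-N_x$ gives $\P(\nu_*(t_j)<j_*/10)\le1/5$. By \eqref{e:up} and the ordering of the points, the part of $[t_{j+1},t_j]$ outside $\mathcal T$ has mean length at most $C/j_*$. Apply \eqref{e:B} to the part inside, noting that $\nu_*(t_j)\le C$ if $t_j>t_+$. It follows that the median of $t_j-t_{j+1}$ is at most $Cj_*^{-1/3}$.

\emph{Step 3: moments.} Every factor in \eqref{e:dens} is log-concave on the ordered cone. By Pr\'ekopa's theorem, for $j<k$ the variable $y_j-y_k$ has density $x^2\varphi(x)$ with $\varphi$ log-concave. Its mean is therefore at most a constant times its median. Summing Step 2 over consecutive gaps gives $\E(y_j-y_k)\asymp h_{jk}$.

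By Borell's inequality \cite{Bor}, $b\mapsto\Gamma(b)^{-1}\int_0^\infty x^{b-1}\varphi(x)\,dx$ is log-concave for $b>0$. Comparing $b=\frac13,3,4$ gives the moment of order $-8/3$. Since $\omega_{jk}(W)\le y_1^2/(y_j-y_k)^2$, H\"older's inequality and (F1) prove \eqref{e:omega} for $\Sigma=I$.

\emph{Step 4: general $\Sigma$.} Put $\Sigma_t=(1-t)I+t\Sigma$, and let $(l_j,e_j)$ be the eigenpairs of $\Sigma_t^{1/2}W\Sigma_t^{1/2}$. Since $\dot\Sigma_t\Sigma_t^{-1}=(I-\Sigma_t^{-1})/t$,
\[
\tfrac d{dt}\log l_j=(1-e_j^H\Sigma_t^{-1}e_j)/t .
\]
Given $l$, the eigenvectors have Haar density proportional to $\exp(-n\sum_jl_je_j^H\Sigma_t^{-1}e_j)$. The logarithm of the normalizing integral is symmetric and convex in $l$, with partial derivatives $-n\E[e_j^H\Sigma_t^{-1}e_j\mid l]$. By (F2), $\E[\frac d{dt}\log(l_j/l_k)\mid l]\ge0$ for $j<k$.

Thus $\E\chi(\log(l_j/l_k))$ is nonincreasing in $t$ for every bounded nonincreasing $\chi$ with bounded continuous derivative. So $l_j/l_k$ is stochastically smallest at $t=0$. As $\omega_{jk}$ is a decreasing function of this ratio, \eqref{e:omega} follows.
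\end{IEEEproof}

We measure the size of the factor $D$ by $\alpha=np^{-2}\|\log D\|_F^2$.

\begin{lemma}[Interpolation]\label{l:path}
There is an absolute $\eta\in(0,1)$ with the following property. Fix $D$ with $\det D=1$ and $\|\log D\|\le\eta q$. Let $S_t=S^{1/2}UD^tU^HS^{1/2}$, with eigenvectors $e_j$, and let $H=S_t^{-1/2}\dot S_tS_t^{-1/2}$. For $0<t\le1$ and $j\ne k$,
\begin{align}
\E\,\omega_{jk}(S_t)\|He_j\|^2&\le Cp\alpha\,h_{jk}^{-2},\label{e:p1}\\
\E\,\omega_{jk}(S_t)|e_j^HHe_k|^2&\le C\alpha(1+p\alpha)h_{jk}^{-2},\label{e:p2}\\
\E|e_j^HHe_j|^2&\le C\alpha(1+p\alpha)/n.\label{e:p3}
\end{align}
\end{lemma}
\begin{IEEEproof}
The matrix $Y=\Sigma^{-1/2}S^{1/2}U$ has Lebesgue density proportional to $|\det Y|^{2(n-p)}\exp(-n\|Y\|_F^2)$. Thus $YD^tY^H$ is unitarily invariant, and its spectrum is distributed as that of $D^{t/2}WD^{t/2}$. So $S_t$ is a mixture of Wishart matrices with scatter $\Sigma^{1/2}U'D^tU'^H\Sigma^{1/2}$, where $U'$ is Haar. Therefore \eqref{e:omega} holds for $S_t$.

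Write the polar decomposition $S^{1/2}UD^{t/2}=S_t^{1/2}\widetilde U$. Then $H=\widetilde U(\log D)\widetilde U^H$. Put
\[
N=S_t^{1/2}\Sigma^{-1}S_t^{1/2}-I,\qquad\Delta=\exp(-tH)-I .
\]
A linear change of variables in the density of $Y$ shows that, given $S_t$, the law of $\widetilde U$ is proportional to $\exp(-n\tr N\Delta)\,d\widetilde U$. Denote this conditional expectation by $\E'$. The matrix $I+N$ has the spectrum of $YD^tY^H$. By (F1), $\|N\|\le C_2q$ with probability at least $1-2e^{-p}$, for an absolute $C_2\ge1$.

Work first on this event, and take $\eta=1/(32C_2)$. Then $n\|N\|\|\Delta\|\le p/16$. The Hessian of $n\tr N\Delta$ in a direction $X$ is $-n\tr([X,N][X,\Delta])\ge-\frac p4\|X\|_F^2$, so the Poincar\'e inequality in (F4) applies to $\E'$. If $F$ is a matrix function of $H$, its Laplacian is $-2pF^\circ$ by (F4). Integration by parts gives
\begin{equation}\label{e:sd}
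\E'F^\circ=\frac n{2p}\,\E'\big[[\Delta,N],F\big].
\end{equation}
Take $F=\Delta^2$ and let $\lambda=\|\E'\Delta^2\|$. The double commutator equals $\Delta N\Delta^2-N\Delta^3-\Delta^3N+\Delta^2N\Delta$. As $N$ is fixed under $\E'$, the Cauchy--Schwarz inequality bounds the norm of the mean of each term by $\|N\|\|\Delta\|\lambda$. Hence $\lambda\le\tr\Delta^2/p+\lambda/8$. Since $t^2H^2/4\preceq\Delta^2\preceq4t^2H^2$,
\begin{equation}\label{e:H2}
\|\E'H^2\|+\|\E'\Delta^2\|\le Cp\alpha/n .
\end{equation}
Now take $F=H$, which is traceless. In the same way, \eqref{e:sd} and \eqref{e:H2} give $\|\E'H\|\le C\alpha q$. For unit vectors $e,e'$ we have $|\nabla e^HHe'|^2\le2\|He\|^2+2\|He'\|^2$, so the conditional variance of $e^HHe'$ is at most $C\alpha/n$. Therefore
\begin{equation}\label{e:He}
\E'|e^HHe'|^2\le C\alpha(1+p\alpha)/n .
\end{equation}
Off the event, use $\|H\|^2\le p^2\alpha/n$. The bounds on $H$ in \eqref{e:H2} and \eqref{e:He} then hold everywhere after multiplication by $1+p^21\{\|N\|>C_2q\}$. This factor is bounded in $L^5$. H\"older's inequality and \eqref{e:omega} finish the proof.
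\end{IEEEproof}

\begin{lemma}[Size of $D$]\label{l:size}
For suitable $C_0,C_3$ and $n\ge C_0mp$, the event $\mathcal G=\{\|\log D\|\le\eta q,\ p\alpha\le C_3m\}$ satisfies $\P(\mathcal G^c)\le C\bs$ and $\E[\alpha1_{\mathcal G}]\le C\bs$.
\end{lemma}
\begin{IEEEproof}
Take $\Sigma=I$. Let $\gamma_i=\|g_i\|^2$ and $\theta_i=g_i/\|g_i\|$. The $\theta_i$ are i.i.d.\ uniform and independent of the radii $(\gamma_i,Q_i)$. Put $\mathcal S(w)=q^2\sum_iw_i\theta_i\theta_i^H$, so that $W=\mathcal S(\gamma/p)$. For $B\succ0$ put $a(B)_i=\theta_i^HB^{-1}\theta_i$.

\emph{Step 1: eliminating the scale.} For $a\in(0,\infty)^n$ let $\psi(a)_i=\Psi(Q_ia_i/k)/p$, with $k>0$ chosen so that these entries have mean one. Such a $k$ exists, and the vector is unique by monotonicity.

The function $x\mapsto\Psi(e^x)/p$ is nondecreasing, and it is $K_0$-Lipschitz because $u$ is nonincreasing. So $b=\psi(a)-\psi(a')$ satisfies $b_i^2\le K_0b_i(\log(a_i/a_i')+\log(k'/k))$. Summing and using $\sum_ib_i=0$ gives
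\begin{equation}\label{e:lip}
\|\psi(a)-\psi(a')\|\le K_0\|\log a-\log a'\| .
\end{equation}
Let $\psi^0=\psi(\mathbf 1)$ and $\varsigma=1/p+\|\psi^0-\mathbf 1\|^2/n$. They depend only on the radii, and $1\le p\varsigma\le m$. The differences $\psi_i^0-\Psi(\sigma Q_i)/p$ have a common sign and are bounded by $K_0$. Their average has second moment $\sigma_0/n$. Hence
\begin{equation}\label{e:vs}
\E\|\psi^0-\mathbf 1\|^2/n\le2\sigma_0+2K_0\sqrt{\sigma_0/n},\qquad\E\varsigma\le C\bs .
\end{equation}

\emph{Step 2: a good event.} Let $f=\psi^0-\gamma/p$ and $F_0=\mathcal S(f)^\circ$. The Gram matrix of the $(\theta_i\theta_i^H)^\circ$ is $(1-1/p)I+O$, where $O_{ii}=0$ and $O_{il}=|\theta_i^H\theta_l|^2-1/p$. Its norm is at most $\Lambda=1+\|O\|$. Fix a small $\eps>0$ and take $C_0$ large in terms of $\eps$. We claim that the following hold with probability at least $1-C_\eps\bs$, with $C$ independent of $\eps$:
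\begin{itemize}
\item[(a)] $\|W-I\|\le Cq$ and $\|a(W)-\mathbf 1\|\le C$;
\item[(b)] $\varsigma\le\eps^2$, $\|f\|^2\le4n\varsigma$ and $\|f\|_\infty\le\eps/q$;
\item[(c)] $\|F_0\|\le C\eps q$ and $\|F_0\|_F\le Cq\sqrt{p\varsigma}$;
\item[(d)] $q^2\Lambda\le\eps/\sqrt{p\varsigma}$.
\end{itemize}

For (a), let $\tilde V_i=V_i/\|V_i\|$, with $V$ as in Lemma \ref{l:fac}. Then $Z_i=1/a(W)_i-1=\tilde V_i^H(W-I)\tilde V_i$, and $W$ is independent of $V$. Given $V$, we have $\E Z_i^2=1/n$ and $\E Z_i^4\le C/n^2$. Moreover $Z_i^2$ and $Z_l^2$ can be represented as the same even function of two Gaussian vectors with correlation $|\tilde V_i^H\tilde V_l|$. Mehler's formula bounds their covariance by $C|\tilde V_i^H\tilde V_l|^2/n^2$. Given $V_i$, the vector $\tilde V_l$ has the direction of a $\mathcal{CN}(0,I-V_iV_i^H)$ vector, so $\E|\tilde V_i^H\tilde V_l|^2\le1/p$ for $l\neq i$. Thus $\sum_iZ_i^2$ has mean $1$ and variance at most $C/p$. Together with (F1), this gives (a).

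For (b), use \eqref{e:vs} and $\E(\gamma_i/p-1)^4\le C/p^2$ in the inequalities of Markov and Chebyshev.

For (c), condition on the radii. For a unit vector $e$, the variables $p|e^H\theta_i|^2-1$ are centered and uniformly subexponential. Bernstein's inequality on a $1/4$-net gives $\|F_0\|\le C(\sqrt p\|f\|+p\|f\|_\infty)/n$ with probability at least $1-2e^{-p}$. The Frobenius bound follows from
\begin{equation}\label{e:F0}
\|F_0\|_F^2=q^4\big((1-1/p)\|f\|^2+f^TOf\big),\qquad\E(f^TOf)^2\le2\|f\|^4/p^2 .
\end{equation}

For (d), expand $\E\tr O^4$. The covariance of $(\theta\theta^H)^\circ$ is $1/(p(p+1))$ times the identity on traceless matrices. A cycle with four distinct indices therefore contributes at most $p^{-6}$. There are at most $2n^3$ other nonzero terms, each at most $Cp^{-4}$. So $\E(q^2\|O\|)^4\le p^{-2}+C/n$. Also $q^2\sqrt{p\varsigma}\le1/C_0$. Given the radii, (d) thus fails with probability at most $C_\eps\varsigma^2(1+p^2/n)$. This is at most $C_\eps\varsigma$, because $\varsigma\le K_0$ and $p^2\varsigma\le pm\le n$.

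\emph{Step 3: a fixed point.} Let $\mathcal B$ be the set of traceless Hermitian $F$ with $\|F-F_0\|_F\le\eps^{1/4}q$. On the good event, every $F\in\mathcal B$ satisfies
\begin{equation}\label{e:F}
\|F\|\le C\eps^{1/4}q,\qquad\|F\|_F\le Cq\sqrt{p\varsigma}.
\end{equation}
Define $\Phi(F)=[\mathcal S(\psi(a)/a)-W]^\circ$, with $a=a(W+F)$ and entrywise division. The matrix $\Delta=(W+F)^{-1}-W^{-1}$ has $\|\Delta\|_F\le C\|F\|_F$. Since $\tr F=0$,
\[
|\tr\Delta|=\big|\tr F\big(W^{-1}(W+F)^{-1}-I\big)\big|\le Cq\sqrt p\,\|F\|_F .
\]
Therefore $\|a-a(W)\|\le\sqrt\Lambda\|\Delta\|_F+\sqrt n|\tr\Delta|/p\le C\sqrt\Lambda\|F\|_F$. All $a_i$ lie in $[1/2,2]$. By \eqref{e:lip}, (a) and (d),
\[
\|\Phi(F)-F_0\|_F\le q^2\sqrt\Lambda\,\|\psi(a)/a-\psi^0\|\le Cq^2\sqrt\Lambda\big(1+q\sqrt{\Lambda p\varsigma}\big)\le C\sqrt\eps\,q .
\]
For small $\eps$, the continuous map $\Phi$ sends $\mathcal B$ into itself. Brouwer's theorem gives $F\in\mathcal B$ and a scalar $\lambda$ with $\mathcal S(\psi(a)/a)=W+F+\lambda I$. Multiplying by $(W+F)^{-1}$ and taking traces shows that $\lambda=0$. Then $k(W+F)$ solves \eqref{e:M}, and by uniqueness $\hS$ is proportional to $W+F$.

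Consequently $\log D$ has the spectrum of $[\log(I+W^{-1/2}FW^{-1/2})]^\circ$. Fix $\eps$ small enough. By \eqref{e:F}, the good event implies $\mathcal G$ and $\alpha\le C\varsigma$. Since $\alpha\le1$ on $\mathcal G$, the lemma follows from \eqref{e:vs}.
\end{IEEEproof}

\section{Proof of Theorem \ref{t:evd}}\label{a:evd}

Condition on $D$ in $\mathcal G$. The path $S_t$ joins $S$ to $\hS/\kappa$. Integrate (F3) over $t\in[0,1]$, and apply the Cauchy--Schwarz inequality with \eqref{e:p2} and \eqref{e:p3}. This gives
\[
\E\big[\|\hat u_j\hat u_j^H-v_jv_j^H\|_F^2\mid D\big]\le Cm\alpha\,\Theta_{\{j\}},\qquad
\E\Big[\log^2\frac{\hat\lambda_j}{\kappa\ell_j}\,\Big|\,D\Big]\le\frac{Cm\alpha}n .
\]
The first squared norm equals $2\sin^2\angle(\hat u_j,v_j)\le2$. Averaging with Lemma \ref{l:size} and using \eqref{e:theta} proves \eqref{e:vec} with the factor $m$. Markov's inequality proves \eqref{e:val}. The logarithmic factor in \eqref{e:vec} follows from $\hat u_j\hat u_j^H=\widehat\Pi_j-\widehat\Pi_{j-1}$ and Theorem \ref{t:sub}, which is proved independently below. \hfill$\blacksquare$

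\section{Proof of Theorem \ref{t:clt}}\label{a:clt}

\emph{Step 1: the perturbation.} In (T), $\sigma_0=0$. For the Student MLE, $\Psi(Q)/(p+d/2)\sim\mathrm{Beta}(p,d/2)$, so $\sigma=1$ and $\sigma_0=O(p^{-2})$. In both cases $p\sigma_1\to1$ and $s\sim q/p$. By \eqref{e:vs}, $\|f\|^2=(1+o_P(1))n/p$, and \eqref{e:F0} gives $\|F_0\|_F=(1+o_P(1))q$. Since $q\to0$, the proof of Lemma \ref{l:size} eventually applies with any fixed small $\eps$. Hence $\|\log D\|_F=(1+o_P(1))q$ and $\|\log D\|=o_P(q)$.

As $\tr D/p=1+O_P(1/n)=1+o_P(s)$, we may absorb this factor into $\kappa$. In the basis $(v_k)$ we then have $\hS/\kappa=L^{1/2}(I+E)L^{1/2}$ with $L=\diag(\ell)$. The matrix $E$ is traceless, unitarily invariant and independent of $S$, and
\begin{equation}\label{e:E}
\|E\|_F=(1+o_P(1))ps,\qquad\|E\|=o_P(ps).
\end{equation}
Given $(S,D)$, $\E E_{ab}E_{cd}=\|E\|_F^2(\delta_{ad}\delta_{bc}-\delta_{ab}\delta_{cd}/p)/(p^2-1)$. Thus, for diagonal matrices $N,N'$ depending only on $S$,
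\begin{equation}\label{e:NEN}
\|NEN'\|_F=O_P(s\|N\|_F\|N'\|_F).
\end{equation}

\emph{Step 2: the weights.} Let $\Gamma$ be diagonal, with $\Gamma_k=\ell_k/(\ell_j-\ell_k)$ for $k\neq j$ and $\Gamma_j=0$. Split $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the indices with $|k-j|\le\eps p$. We have $|\Gamma_k|\le1+\sqrt{\omega_{jk}(S)}$. By \eqref{e:theta}, \eqref{e:omega} and the condition on $j$,
\[
s\,\E\tr|\Gamma|\le C,\qquad s\,\E\tr|\Gamma'|\le C\eps^{1/3}+o(1).
\]
On each side of $j$, $|\Gamma_k|$ decreases with $|k-j|$, so $\|\Gamma''\|\le\tr|\Gamma|/(\eps p)$. Let $\eps\to0$ slowly enough. Then $s\tr|\Gamma'|$, $s\|\Gamma\|$ and $\|E\|\|\Gamma''\|$ are all $o_P(1)$. With $A=|\Gamma|^{1/2}$, \eqref{e:NEN} gives
\begin{equation}\label{e:AEA}
\|AEA\|\le2\big\||\Gamma'|^{1/2}EA\big\|_F+\|E\|\|\Gamma''\|=o_P(1).
\end{equation}

\emph{Step 3: expansion.} Write $\hat\lambda_j/(\kappa\ell_j)=1+\delta$. By \eqref{e:val}, $\delta=O_P(s)$. So $\widehat\Gamma_k=\Gamma_k/(1+\delta(1+\Gamma_k))$ equals $(1+o_P(1))\Gamma_k$, uniformly in $k$. Let $e_k$ be the coordinate vectors. For $w$ proportional to $L^{1/2}\hat u_j$, the eigenvalue equation reads
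\[
w=w_je_j+\widehat\Gamma Ew,\qquad(Ew)_j=\delta w_j .
\]
By \eqref{e:AEA}, $w_j\ne0$ with probability tending to one. Set $w_j=1$ and $b=Ew$, so that $b=Ee_j+E\widehat\Gamma b$.

By \eqref{e:NEN}, $\|AEe_j\|=O_P(\sqrt s)$ and $\||\Gamma'|^{1/2}Ee_j\|=o_P(\sqrt s)$. By \eqref{e:AEA}, $\|Ab-AEe_j\|=o_P(\sqrt s)$. It follows that
\[
b=Ee_j+E\Gamma''Ee_j+EA\zeta,\qquad\|\zeta\|=o_P(\sqrt s).
\]
The middle term has conditional mean $\|E\|_F^2(p^2-1)^{-1}(\tr\Gamma'')e_j=(s^2\tr\Gamma+o_P(s))e_j$. Its $k$th entry has squared gradient at most $C\|E\|^2\|\Gamma''\|^2(\|Ee_j\|^2+\|Ee_k\|^2)$. By (F4), the conditional variance of this entry is $o_P(s^2)$, uniformly in $k$. Applying \eqref{e:NEN} to the last term, we get for every diagonal $N$ depending only on $S$
\begin{equation}\label{e:exp}
\big\|N\big(b-Ee_j-s^2(\tr\Gamma)e_j\big)\big\|=o_P(s\|N\|_F).
\end{equation}

\emph{Step 4: limit laws.} Let $\chi_a$ be the eigenvalues of $E$ and let $g$ be an independent standard complex Gaussian vector. Then $E_{jj}$ and $(E^2)_{jj}$ are distributed as $\sum_a\chi_a|g_a|^2/\|g\|^2$ and $\sum_a\chi_a^2|g_a|^2/\|g\|^2$. By \eqref{e:E} and Lindeberg's theorem, $E_{jj}/s\overset d\to\mathcal N(0,1)$. Since $b_j=\delta$, \eqref{e:exp} with $N=e_je_j^H$ proves \eqref{e:clt1}.

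By Chebyshev's inequality, $(E^2)_{jj}=(1+o_P(1))ps^2$. The vector $(E_{kj})_{k\ne j}$ is rotation invariant, so it equals $(1+o_P(1))s\xi$ for a standard Gaussian $\xi$ independent of $S$. Finally, uniformly in $k\ne j$,
\[
\frac{v_k^H\hat u_j}{v_j^H\hat u_j}=(1+o_P(1))\frac{\sqrt{\ell_j\ell_k}}{\ell_j-\ell_k}\,b_k ,
\]
and $v_j^H\hat u_j\to1$ in probability by \eqref{e:vec}. Taking $N_{kk}=\sqrt{\omega_{jk}(S)}$ and $N_{jj}=0$ in \eqref{e:exp} proves \eqref{e:clt2}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:sub}}\label{a:sub}

We first show that the error is at most twice a variance. Fix $D$ and $S$, and use a basis in which $S=\diag(e^{x_k})$ with $x_1>\dots>x_p$. Let $R=UDU^H$. The sum of the logarithms of the $r$ largest eigenvalues of $S^{1/2}RS^{1/2}$ equals
\[
\max_{Z^HZ=I_r}\log\det\big(Z^HR^{1/2}\diag(e^{x_k})R^{1/2}Z\big).
\]
By the Cauchy--Binet formula, this is a convex function of $x$. Its $k$th partial derivative is $(\widehat\Pi_r)_{kk}$, and its mean over $U$ is symmetric in $x$. By (F2), the numbers $b_k=\E_U(\widehat\Pi_r)_{kk}\in[0,1]$ are nonincreasing. Invariance under diagonal unitaries gives $\E_U\widehat\Pi_r=\diag(b)$.

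Put $\Delta=\sum_{k\le r}(1-b_k)=\sum_{k>r}b_k$. Then $\E_U\|\widehat\Pi_r-\Pi_r\|_F^2=2\Delta$, while
\[
\E_U\|\widehat\Pi_r-\E_U\widehat\Pi_r\|_F^2=\sum_kb_k(1-b_k)\ge b_r\Delta+(1-b_r)\Delta=\Delta .
\]
The Poincar\'e inequality in (F4) for the Haar measure yields
\begin{equation}\label{e:poi}
\E_U\|\widehat\Pi_r-\Pi_r\|_F^2\le\frac8p\,\E_U|\nabla\widehat\Pi_r|^2 .
\end{equation}

Now use the notation of Lemma \ref{l:path} at $t=1$, and write $\log D=\diag(\chi_a)$. Along $Ue^{tX}$, the velocity of $S_1$ is $S_1^{1/2}\widetilde UX'\widetilde U^HS_1^{1/2}$, where $X'_{ab}=2\sinh((\chi_b-\chi_a)/2)X_{ab}$. For $D$ in $\mathcal G$, (F3) and (F4) give
\begin{align*}
|\nabla\widehat\Pi_r|^2&=8\sum_{j\le r<k}\omega_{jk}(S_1)\sum_{a,b}|(\widetilde U^He_j)_a|^2|(\widetilde U^He_k)_b|^2\sinh^2\frac{\chi_a-\chi_b}2\\
&\le C\sum_{j\le r<k}\omega_{jk}(S_1)\big(\|He_j\|^2+\|He_k\|^2\big).
\end{align*}
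By \eqref{e:poi} and \eqref{e:p1}, the mean squared error given $D$ is at most $C\alpha\Theta_{\{1,\dots,r\}}$ on $\mathcal G$. Elsewhere it is at most $2r_*\le2p^{1/3}r_*^{2/3}$. Lemma \ref{l:size} and \eqref{e:theta} conclude the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{t:low}}\label{a:low}

Let $P_j=v_jv_j^H$ and $P_J=\sum_{j\in J}P_j$. By \eqref{e:theta}, it suffices to prove $\E\|\widetilde\Pi-P_J\|_F^2\ge c\Theta_J/(p+\mathcal I)$ for every index set $J$. We construct a random matrix that is orthogonal to all functions of the data but correlated with $P_J$.

Put $\mu_j=y_j^2$ and $g_{ij}=v_j^Hg_i$. Given $y$, the array $|g_{ij}|/y_j$ is distributed as the moduli of $p$ columns of an $n\times n$ Haar unitary. Hence
\begin{equation}\label{e:haar}
\E[|g_{ij}|^2|g_{ik}|^2\mid y]=\frac{\mu_j\mu_k}{n(n+1)}\quad(j\ne k),\qquad\E[|g_{ij}|^{2a}\mid y]\le a!\,(\mu_j/n)^a\quad(a\in\mathbb N).
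\end{equation}
Let $\partial_i$ be the derivative in $\log\gamma_i$, where $\gamma_i=\|g_i\|^2$, with the direction of $g_i$ fixed. Then $\partial_i(GG^H)=g_ig_i^H$, and the adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\gamma_i-p$. Set $b_{jk}=\mathrm{sign}(k-j)/h_{jk}$ for $j\in J$, $k\notin J$, and $b_{jk}=0$ otherwise. Define
\[
T_i=\sum_{j,k}b_{jk}P_jg_ig_i^HP_k,\qquad \zeta_i=\frac{f'}f(\log\tau_i),\qquad Z=\sum_i(\partial_i^*T_i+\zeta_iT_i).
\]

\emph{Step 1: correlation.} Given the data, the $\log\gamma_i$ are independent, with densities proportional to $\exp(px-e^x)f(\log Q_i-x)$. The logarithmic derivative of this density is $p-\gamma_i-\zeta_i$. Integration by parts gives $\E[Z\mid z_1,\dots,z_n]=0$. The $\zeta_i$ are centered and independent of $G$. So, for square-integrable $\widetilde\Pi$, \eqref{e:haar} gives
\[
\E\langle P_J-\widetilde\Pi,Z\rangle=\sum_i\E\langle\partial_iP_J,T_i\rangle=\frac1{n+1}\sum_{j\in J,\,k\notin J}\frac1{h_{jk}}\E\frac{\mu_j\mu_k}{|\mu_j-\mu_k|}.
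\]
By the Cauchy--Schwarz inequality, (F1) and Lemma \ref{l:gap}, the last expectation is at least $(\E[y_p^2/\sqrt{2y_1}])^2/\E|y_j-y_k|\ge cn^{3/2}/h_{jk}$. Thus
\begin{equation}\label{e:pair}
\E\langle P_J-\widetilde\Pi,Z\rangle\ge c\sqrt n\,\Theta_J .
\end{equation}

\emph{Step 2: the norm of $Z$.} The commutation rule $[\partial_l,\partial_i^*]=\delta_{il}\gamma_i$ gives
\begin{equation}\label{e:Z}
\E\|Z\|_F^2\le\sum_i\E(\gamma_i+\mathcal I)\|T_i\|_F^2+\sum_{i,l}\E\|\partial_lT_i\|_F^2 .
\end{equation}
This holds for smooth fields, and extends to the $T_i$ by Sobolev approximation. By \eqref{e:haar} and the Cauchy--Schwarz inequality, the first sum is at most $Cn(p+\mathcal I)\Theta_J$.

For the second sum, work in the basis $(v_j)$. We have $\partial_lP_j=[A_l,P_j]$, where $A_l$ has zero diagonal and $(A_l)_{ac}=g_{la}\bar g_{lc}/(\mu_c-\mu_a)$. With $\odot$ the entrywise product,
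\[
\partial_lT_i=\delta_{il}T_i+A_lT_i-T_iA_l-b\odot(A_lg_ig_i^H)+b\odot(g_ig_i^HA_l).
\]
The first term has already been bounded. In each of the other four, the $(a,c)$ entry has modulus $|g_{la}||g_{ic}||g_l^H\Lambda_{ac}g_i|$, possibly with $i$ and $l$ exchanged. Here $\Lambda_{ac}$ is a real diagonal matrix that depends only on $y$. For $A_lT_i$ its entries are $b_{jc}/(\mu_j-\mu_a)$, $j\ne a$. For $b\odot(A_lg_ig_i^H)$ they are $b_{ac}/(\mu_j-\mu_a)$, $j\ne a$. The two other terms are symmetric to these. In all cases
\[
\sum_{a,c}\|\Lambda_{ac}\|_F^2\le\sum_{j,k}b_{jk}^2(\Xi_j+\Xi_k),\qquad\Xi_j=\sum_{a\ne j}(\mu_j-\mu_a)^{-2}.
\]
Using $2|g_{la}|^2|g_{ic}|^2\le|g_{la}|^4+|g_{ic}|^4$ and $\sum_lg_lg_l^H\preceq\mu_1I$, we get
\[
\sum_{i,l}|g_{la}|^2|g_{ic}|^2|g_l^H\Lambda g_i|^2\le\frac{\mu_1}2\sum_i(|g_{ia}|^4+|g_{ic}|^4)\|\Lambda g_i\|^2 .
\]
By \eqref{e:haar}, the right side has conditional mean at most $6\mu_1^4\|\Lambda\|_F^2/n^2$. By (F1), Lemma \ref{l:gap} and H\"older's inequality, $\E\mu_1^4\Xi_j\le Cn^3\Theta_{\{j\}}\le Cn^3p$. The second sum in \eqref{e:Z} is therefore at most $Cnp\,\Theta_J$.

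Thus $\E\|Z\|_F^2\le Cn(p+\mathcal I)\Theta_J$. Together with \eqref{e:pair}, the Cauchy--Schwarz inequality gives $\E\|\widetilde\Pi-P_J\|_F^2\ge c\Theta_J/(p+\mathcal I)$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Mar} R. A. Maronna, ``Robust $M$-estimators of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 4, 1976.
\bibitem{Tyl} D. E. Tyler, ``A distribution-free $M$-estimator of multivariate scatter,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{Oll} E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, ``Complex elliptically symmetric distributions: survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{CH} C. Croux and G. Haesbroeck, ``Principal component analysis based on robust estimators of the covariance or correlation matrix: influence functions and efficiencies,'' \emph{Biometrika}, vol. 87, 2000.
\bibitem{DP} G. Dra\v{s}kovi\'c and F. Pascal, ``New insights into the statistical properties of $M$-estimators,'' arXiv:1710.09945.
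\bibitem{DBP} G. Dra\v{s}kovi\'c, A. Breloy and F. Pascal, ``On the asymptotics of Maronna's robust PCA,'' arXiv:1811.02069.
\bibitem{CPS} R. Couillet, F. Pascal and J. W. Silverstein, ``The random matrix regime of Maronna's M-estimator with elliptically distributed samples,'' arXiv:1311.7034.
\bibitem{ZCS} T. Zhang, X. Cheng and A. Singer, ``Mar\v{c}enko--Pastur law for Tyler's M-estimator,'' \emph{J. Multivariate Anal.}, vol. 149, 2016.
\bibitem{RKN} E. Romanov, G. Kur and B. Nadler, ``Tyler's and Maronna's M-estimators: non-asymptotic concentration results,'' arXiv:2206.10167.
\bibitem{Cou} R. Couillet, ``Robust spiked random matrices and a robust G-MUSIC estimator,'' \emph{J. Multivariate Anal.}, vol. 140, 2015.
\bibitem{XWF} X. Xu, M. Wen and L. Feng, ``Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models,'' arXiv:2609.37906.
\bibitem{MV} O. Mangoubi and N. K. Vishnoi, ``Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations,'' arXiv:2306.16648.
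\bibitem{Tao} T. Tao, ``On the distribution of eigenvalues of GUE and its minors at fixed index,'' arXiv:2412.10889.
\bibitem{BLZ} C. Bordenave, G. Lugosi and N. Zhivotovskiy, ``Noise sensitivity of the top eigenvector of a Wigner matrix,'' arXiv:1903.04869.
\bibitem{Wang} H. Wang, ``Resampling sensitivity of high-dimensional PCA,'' arXiv:2212.14531.
\bibitem{ZK} X. Zhu and D. Kunisky, ``Generalized noise sensitivity of eigenvectors: all eigenvectors, inhomogeneous variance profiles, and dependent resampling,'' arXiv:2602.15994.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\bibitem{JW} M. Jirak and M. Wahl, ``Relative perturbation bounds with applications to empirical covariance operators,'' \emph{Adv. Math.}, vol. 412, 2023.
\bibitem{KT} J. T. Kent and D. E. Tyler, ``Redescending $M$-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol. 19, 1991.
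\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{CD} Z. Chen and J. J. Dongarra, ``Condition numbers of Gaussian random matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 27, 2005.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag, ``Determinantal processes and independence,'' \emph{Probab. Surv.}, vol. 3, 2006.
\bibitem{Pit} J. Pitman, ``Probabilistic bounds on the coefficients of polynomials with only real zeros,'' \emph{J. Combin. Theory Ser. A}, vol. 77, 1997.
\bibitem{Bor} C. Borell, ``Complements of Lyapunov's inequality,'' \emph{Math. Ann.}, vol. 205, 1973.
\end{thebibliography}

\end{document}
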